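\documentclass[review]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\thetahat}{\hat{\theta}}
\newcommand{\loglogn}{\log\log n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\EDC}{EDC}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\begin{frontmatter}
\title{A short proof of the strong consistency of the Efficient Determination Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Resende and Dorea gave two strong consistency theorems for the Efficient Determination Criterion (EDC), one for general partially nested models and one for BEKK multivariate GARCH models. We prove both by bounding the log-likelihood ratio by a concave parabola. The general theorem then takes one Taylor expansion. For BEKK models the parabola is read off the volatility recursion, with no asymptotic theory for the maximum likelihood estimator. The only limit theorems used are the ergodic theorem and the convergence of non-negative supermartingales. The argument needs moments of order 4 instead of 16, needs neither identifiability nor smoothness, and admits penalties of order $\loglogn$.
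\end{abstract}
\end{frontmatter}

\section{Introduction}

Order identification by penalized likelihood goes back to the criteria AIC of Akaike \cite{akaike} and BIC of Schwarz \cite{schwarz}. Hannan \& Quinn \cite{hq} found that penalties of order $\loglogn$ suffice for strong consistency in autoregressions. Related results followed for ARMA processes \cite{hannan}, for i.i.d.\ models \cite{nishii} and for Markov chains, where Zhao et al.\ \cite{zhao} introduced the Efficient Determination Criterion (EDC).

Resende \& Dorea \cite{rd} carried the EDC over to partially nested models (their Theorem 1) and applied it to BEKK-GARCH models (their Theorem 2). For the first result they expand both the log-likelihood and the score, invert the Hessian, derive a rate for the maximum likelihood estimator (MLE) and bound a cubic remainder. For the second they import the likelihood theory of Comte \& Lieberman \cite{cl}, check four conditions of a martingale Law of the Iterated Logarithm (LIL), and treat underfitted orders by a separate argument.

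The closest later work is that of Kengne \cite{kengne1,kengne2}, who avoids third derivatives and uses the stationary LIL of Stout \cite{stout}. His proof keeps the two expansions and the inversion. It relies on consistency of the estimator and on a non-singular information matrix, which have to be established for each model. Without identifiability, Gassiat \& van Handel \cite{gvh} reach the rate $\loglogn$ for i.i.d.\ data, and Mendes \cite{mendes} obtains weak consistency for dependent regressions. Both use bracketing entropy.

Here the two theorems of \cite{rd} are derived from the inequality
\begin{equation}
\label{eq:parabola}
  \beta s-\kappa n s^2\leq \frac{\beta^2}{4\kappa n}\qquad(\kappa>0),
\end{equation}
with $\beta$ of order $\sqrt{n\loglogn}$. In the general theorem, $s$ is the distance from the MLE to the true parameter, and the proof takes a few lines. The larger saving is for BEKK-GARCH models. There $s$ is the size of the residual left when the true volatility is inserted into a candidate recursion. With this choice one bound settles both overfitting and underfitting, and the MLE never has to be located.

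Several ingredients are borrowed. The use of \eqref{eq:parabola} is a standard device in likelihood theory; see Gassiat \cite{gassiat} for non-identifiable models. Splitting a perturbation into a size and a direction is the idea of the locally conic parametrization of Dacunha-Castelle \& Gassiat \cite{dcg}. Our residual identity has counterparts for ARMA models, for instance in Kreiss \cite{kreiss}, and the covering argument is Wald's \cite{wald}. Lemma \ref{lem:lil} applies the method of Darling \& Robbins \cite{dr} to a supermartingale of Bercu \& Touati \cite{bt}. What we need from these sources is proved below.

Section 2 states the general theorem and Section 3 the theorem for BEKK-GARCH models. The two appendices contain the proofs.

\section{General framework}

Let $\X=\{X_t\}$ be a stochastic process with values in $\R^m$, and order $\N^q$ coordinatewise. In a class of partially nested models $\{M_k\}_{k\in\N^q}$, the parameter sets satisfy $\Theta_k\subseteq\Theta_p$ for $k\leq p$, and the dimension $\gamma(k)=\dim\Theta_k$ is strictly increasing in $k$. The model $M_k$ has a likelihood $L_{n,k}$, based on $X_1,\dots,X_n$ and maximized over $\Theta_k$ at $\thetahat_k$. We write $\ell_{n,k}=\log L_{n,k}$. Of the compatibility conditions in \cite{rd} we need only
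\begin{equation}
\label{eq:nest}
  \ell_{n,p}(\theta)\leq \ell_{n,k}(\theta)+O(1)\qquad\text{for }\theta\in\Theta_k,\ p\geq k.
\end{equation}
The order $r$ of $\X$ is the least index of a model containing its law, and $\theta_r\in\Theta_r$ is the true parameter.

\begin{defn}
Given $K\geq r$ and positive numbers $c_n$, the EDC estimator is
\begin{equation}
\label{eq:edc}
  \hat r=\argmin_{k\leq K}\EDC(k),\qquad \EDC(k)=-\ell_{n,k}(\thetahat_k)+c_n\gamma(k).
\end{equation}
\end{defn}

In the first four assumptions, $k\geq r$.

\paragraph{\textbf{Assumption A1}} The point $\theta_r$ is interior to $\Theta_k$, and $\thetahat_k\to\theta_r$ a.s.

\paragraph{\textbf{Assumption A2}} The function $\ell_{n,k}$ is twice continuously differentiable.

\paragraph{\textbf{Assumption A3}} Almost surely, $-D^2_\theta\ell_{n,k}(\dot\theta)/n$ converges to a positive definite matrix $A_2$ for every choice of intermediate points $\dot\theta=(1-w_n)\thetahat_k+w_n\theta_r$, $w_n\in(0,1)$.

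\paragraph{\textbf{Assumption A4}} $|D^1_\theta\ell_{n,k}(\theta_r)|=O(\sqrt{n\loglogn})$ a.s.

\paragraph{\textbf{Assumption A5}} For $k\not\geq r$,
$\liminf_n\,[\ell_{n,r}(\thetahat_r)-\ell_{n,k}(\thetahat_k)]/n>0$ a.s.

\medskip
These are the assumptions of \cite{rd} without the conditions on third derivatives. The minus sign in A3 is missing from the statement there, but is the one used in its proofs.

\begin{thm}
\label{thm:general}
Let $\X$ have order $r$ in a class of partially nested models satisfying A1--A5. If $c_n/\loglogn\to\infty$ and $c_n/n\to0$, then $\hat r\to r$ a.s.
\end{thm}

\begin{cor}
Under A1--A5 the BIC estimator, given by $c_n=\frac12\log n$, is strongly consistent.
\end{cor}

The proof, in Appendix A, expands the log-likelihood at $\theta_r$ rather than at $\thetahat_k$. The distance $|\thetahat_k-\theta_r|$ is then eliminated by \eqref{eq:parabola} and need not be estimated.

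\section{BEKK-GARCH order estimation}

The BEKK-GARCH model of Engle \& Kroner \cite{ek}, of order $k=(k_1,k_2)$, is
\begin{equation}
\label{eq:bekk}
  X_t=H_t^{1/2}\varepsilon_t,\qquad
  H_t=C+\sum_{l=1}^{k_2}\cA_l(X_{t-l}X_{t-l}')+\sum_{l=1}^{k_1}\cB_l(H_{t-l}).
\end{equation}
Here $C$ is positive definite, $\varepsilon_t\sim\mathcal N(0,I)$ is independent of $\cF_{t-1}=\sigma(X_{i-1},H_i:i\leq t)$, and
\[
  \cA_l(Y)=\sum_{\nu=1}^N A_{l\nu}YA_{l\nu}',\qquad \cB_l(Y)=\sum_{\nu=1}^N B_{l\nu}YB_{l\nu}'
\]
are linear maps on the symmetric $m\times m$ matrices. Put $\cA=\sum_l\cA_l$ and $\cB=\sum_l\cB_l$. The true coefficients are assumed to satisfy the spectral radius condition
\begin{equation}
\label{eq:rho}
  \rho(\cA+\cB)<1.
\end{equation}
Under this condition \eqref{eq:bekk} has a unique strictly stationary solution, which is ergodic \cite[Theorem 2.4]{bfs}. As in the proofs of \cite{rd}, $\X$ is this solution, and we index it by $t\in\mathbb Z$. Its order $r$ is the least $k$ for which it satisfies equations of the form \eqref{eq:bekk}.

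Each $\theta\in\Theta_k$ specifies coefficients $C,\cA_l,\cB_l$ of order $k$. With $\bar k=\max(k_1,k_2)$, the fitted volatility is
\begin{equation}
\label{eq:fit}
  H_{t,\theta}=C+\sum_l\cA_l(X_{t-l}X_{t-l}')+\sum_l\cB_l(H_{t-l,\theta}),\qquad t>\bar k.
\end{equation}
The initial values $H_{1,\theta},\dots,H_{\bar k,\theta}$ may be any positive semidefinite matrices, random or not, that are bounded in $\theta$. The log-likelihood is
\[
  \ell_{n,k}(\theta)=\sum_{t=\bar k+1}^n g(X_t,H_{t,\theta}),\qquad
  g(x,H)=-\tfrac12x'H^{-1}x-\tfrac12\log\det H,
\]
and $\ell_{n,k}(\thetahat_k)$ stands for its supremum over $\Theta_k$.

For each $k\geq r$, Resende \& Dorea assume that $\Theta_k$ is compact with $\theta_r$ in its interior (B1), that $\det C$ is bounded away from zero (B2), that $\theta$ is identifiable (B3), that the coefficients are three times continuously differentiable (B4), and that $X_t$ has moments of order 16 (B5). We use only two consequences of these conditions.

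\paragraph{\textbf{W1}} The set $\Theta_K$ is compact, and $C,\cA_l,\cB_l$ are continuous on it.

\paragraph{\textbf{W2}} $E|X_t|^4<\infty$.

\begin{thm}
\label{thm:bekk}
Let $\X$ be a BEKK-GARCH process of order $r$ satisfying \eqref{eq:rho}, W1 and W2. There is a non-random $c_*<\infty$ such that $\hat r\to r$ a.s.\ whenever
\[
  \liminf_{n\to\infty}\frac{c_n}{\loglogn}>c_*\qquad\text{and}\qquad\lim_{n\to\infty}\frac{c_n}{n}=0.
\]
In particular, $\hat r$ is strongly consistent under \eqref{eq:rho} and B1--B5 if $c_n/\loglogn\to\infty$ and $c_n/n\to0$.
\end{thm}

Weakening B1--B5 matters in the usual parametrization, where $\theta$ lists the entries of $C$, $A_{l\nu}$ and $B_{l\nu}$. For $k>r$ some of these matrices vanish at $\theta_r$, and changing the sign of one of them leaves \eqref{eq:fit} unchanged. Hence no neighbourhood of $\theta_r$ is identifiable and the information matrix is singular. Theorem \ref{thm:bekk} covers this case, which cannot be reached through A3.

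The proof, in Appendix B, uses two textbook limit theorems. The first is that averages of an integrable stationary ergodic sequence converge a.s.\ to its mean. The second is that a non-negative supermartingale converges a.s.\ to a finite limit, and so has bounded paths.

\section{Conclusion}

Strong consistency of the EDC needs only an upper bound on the likelihood ratio. For BEKK-GARCH models such a bound follows from the linearity of the volatility recursion. The same argument answers two questions raised at the end of \cite{rd}: the moment condition can be weakened, and $c_n$ may be a sufficiently large multiple of $\loglogn$. Our constant $c_*$ depends on the law of $\X$ and on the parameter sets, and we have not tried to find its least value.

\appendix
\section{Proof of Theorem 1}

Write $\delta_n(k)=\ell_{n,k}(\thetahat_k)-\ell_{n,r}(\thetahat_r)$. Both theorems end with the usual comparison of gain and penalty.

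\begin{lem}
\label{lem:compare}
Let $0\leq c_*<\infty$. Suppose that, on a given sample path and for $k\leq K$,
\[
  \limsup_n\frac{\delta_n(k)}{n}<0\ \text{ if }k\not\geq r,\qquad
  \limsup_n\frac{\delta_n(k)}{\loglogn}\leq c_*\ \text{ if }k>r.
\]
If $c_n/n\to0$ and $\liminf_n c_n/\loglogn>c_*$, then $\hat r=r$ for all large $n$.
\end{lem}

\begin{proof}
We have $\EDC(k)-\EDC(r)=c_n(\gamma(k)-\gamma(r))-\delta_n(k)$, and $\gamma(k)-\gamma(r)\geq1$ if $k>r$. So the difference is eventually positive for each of the finitely many $k\neq r$.
\end{proof}

The first hypothesis of the lemma is A5. For the second, let $k>r$, let $s=|\thetahat_k-\theta_r|$, and let $4\kappa$ be the least eigenvalue of $A_2$. By A1, the segment from $\theta_r$ to $\thetahat_k$ eventually lies in $\Theta_k$. Taylor's formula at $\theta_r$ with A3, followed by \eqref{eq:parabola} and A4, gives a.s.\ for large $n$
\[
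  \ell_{n,k}(\thetahat_k)-\ell_{n,k}(\theta_r)
  \leq|D^1_\theta\ell_{n,k}(\theta_r)|\,s-\kappa ns^2
  \leq\frac{|D^1_\theta\ell_{n,k}(\theta_r)|^2}{4\kappa n}=O(\loglogn).
\]
By \eqref{eq:nest}, $\ell_{n,k}(\theta_r)\leq\ell_{n,r}(\thetahat_r)+O(1)$. Thus $\delta_n(k)\leq O(\loglogn)$, and Lemma \ref{lem:compare} applies on almost every path. \qed

\section{Proof of Theorem 2}

Every process called stationary below is a fixed function of the shifted path of $(X_t,H_t)$, and is therefore ergodic. The letter $c$ denotes non-random constants that do not depend on $\theta$ and may change from line to line. We first bound countably many martingales at once.

\begin{lem}
\label{lem:lil}
For each $j\geq0$, let $(Y_{t,j})_t$ be a stationary sequence of real martingale differences for $(\cF_t)$, with $\sup_jEY_{1,j}^2<\infty$. Put $S_{n,j}=\sum_{t=1}^nY_{t,j}$ and let $0<\tau<1$. Then a.s., for all large $n$,
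\[
  \sum_{j\geq0}\tau^j|S_{n,j}|\leq c\sqrt{n\loglogn}.
\]
\end{lem}

\begin{proof}
For real $x$ we have $e^{x-x^2/2}\leq1+x+x^2/2$. Indeed, the function $\log(1+x+x^2/2)-x+x^2/2$ vanishes at $0$, and its derivative $x(2+x+x^2)/(2+2x+x^2)$ has the sign of $x$. Hence, for real $\lambda$,
\[
  E\big(e^{\lambda Y_{t,j}-\lambda^2Y_{t,j}^2/2}\mid\cF_{t-1}\big)
  \leq\exp\big(\tfrac12\lambda^2E(Y_{t,j}^2\mid\cF_{t-1})\big).
\]
So, with $Q_{n,j}=\sum_{t=1}^n[Y_{t,j}^2+E(Y_{t,j}^2\mid\cF_{t-1})]$, the sequence $\exp(\lambda S_{n,j}-\lambda^2Q_{n,j}/2)$ is a supermartingale starting at $1$.

Add these supermartingales over $\lambda=\pm e^{-i}$, $i\geq1$, and $j\geq0$, with the summable weights $i^{-2}e^{-j}$. The sum is a non-negative supermartingale, so it is bounded by $e^\xi$ for an a.s.\ finite $\xi$. The same bound holds for each term, which means that
\[
  |S_{n,j}|\leq\tfrac12e^{-i}Q_{n,j}+e^i(\xi+j+2\log i)\qquad\text{for all }n,i,j.
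\]
By the ergodic theorem, $\sum_j\tau^jQ_{n,j}\leq cn$ for large $n$. Multiply the last display by $\tau^j$, sum over $j$, and take $i=\lceil\frac12\log(n/\loglogn)\rceil$.
\end{proof}

Now fix $k\leq K$ and put
\[
  \Lambda_n(\theta)=\ell_{n,k}(\theta)-\sum_{t=1}^ng(X_t,H_t).
\]
To bound $\sup\Lambda_n$ from above we may assume that $\Theta_k$ is compact. Otherwise we pass to its closure in $\Theta_K$, whose points still have coefficients of order $k$, and give the added points zero initial values.

By W1 there is $a>0$ with $C\geq aI$ on $\Theta_K$. Thus $H_t\geq aI$, and $H_{t,\theta}\geq aI$ for $t>\bar k$. We use the spectral norm for matrices and the induced norm for maps. Since $H_t=E(X_tX_t'\mid\cF_{t-1})$, W2 gives $E\norm{H_t}^2<\infty$. In particular $g(X_t,H_t)$ is integrable.

The maps $\cA_l$ and $\cB_l$ are positive, that is, they preserve positive semidefiniteness. A positive map $P$ has $\norm P=\norm{P(I)}$, because $-I\leq Y\leq I$ implies $-P(I)\leq P(Y)\leq P(I)$.

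Condition \eqref{eq:rho} concerns only the true parameter. The next lemma discards the candidates whose recursion forgets its past too slowly.

\begin{lem}
\label{lem:stable}
There is a compact set $\Theta\subseteq\Theta_k$, containing $\theta_r$ if $k\geq r$, such that:
\begin{itemize}
\item[(i)] a.s., for all large $n$, $\Lambda_n\leq-n$ on $\Theta_k\setminus\Theta$;
\item[(ii)] the coefficients of the power series $(\Id-\sum_l\cB_lz^l)^{-1}=\sum_{j\geq0}\Phi_jz^j$ are positive maps, continuous in $\theta$, and $\norm{\Phi_j}\leq c\tau^j$ on $\Theta$ for some $\tau\in(0,1)$.
\end{itemize}
\end{lem}

\begin{proof}
For a large integer $J$, let
\[
  \Theta=\{\theta\in\Theta_k:\norm{\cB^i}\leq\tfrac12\text{ for some }1\leq i\leq J\}.
\]
At $\theta_r$ we have $0\leq\cB^i(I)\leq(\cA+\cB)^i(I)\to0$ by \eqref{eq:rho}. So $\theta_r\in\Theta$ if $k\geq r$ and $J$ is large.

(i) Induction on $j$ in \eqref{eq:fit} gives $H_{t,\theta}\geq a\sum_{i=0}^j\cB^i(I)$ for $t>(j+1)\bar k$. If $\theta\notin\Theta$ and $t>(J+1)\bar k$, it follows that $\Tr H_{t,\theta}\geq aJ/2$. All eigenvalues of $H_{t,\theta}$ are at least $a$, so
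\[
  g(X_t,H_{t,\theta})\leq-\tfrac12\log\frac{a^mJ}{2m}\leq Eg(X_1,H_1)-2
\]
once $J$ is large. The earlier terms are at most $-\frac m2\log a$, and (i) follows from the ergodic theorem for $g(X_t,H_t)$.

(ii) The map $\Phi_j$ is the sum of the products $\cB_{l_1}\cdots\cB_{l_i}$ with $l_1+\dots+l_i=j$. Such a product has $i\geq j/(\bar k+1)$ and is one of the terms in the expansion of $\cB^i$. Hence $\Phi_j(I)\leq\sum_{i\geq j/(\bar k+1)}\cB^i(I)$. On $\Theta$, submultiplicativity gives $\norm{\cB^i}\leq c\,2^{-i/J}$, and (ii) follows.
\end{proof}

\begin{lem}
\label{lem:main}
There are constants $b,\kappa>0$ and a continuous function $s:\Theta\to[0,\infty)$ such that a.s., for all large $n$ and uniformly on $\Theta$,
\begin{equation}
\label{eq:main}
  2\Lambda_n(\theta)\leq b\sqrt{n\loglogn}\;s(\theta)-\kappa n\,s(\theta)^2+O(1).
\end{equation}
If $k\not\geq r$, then $s$ has no zero. If $k\geq r$, then $\Lambda_n(\theta_r)=O(1)$ a.s.
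\end{lem}

\begin{proof}
\emph{Step 1: the residual.} Insert the true volatility into the recursion with parameter $\theta$, and let
\[
  V_t(\theta)=C+\sum_l\cA_l(X_{t-l}X_{t-l}')+\sum_l\cB_l(H_{t-l})-H_t.
\]
Consider all symmetric matrix processes that are fixed affine functions of $X_{t-l}X_{t-l}'$, $1\leq l\leq\bar k$, and $H_{t-l}$, $0\leq l\leq\bar k$. After identifying those that agree a.s., they form a finite-dimensional vector space. Choose a basis $Z^1,\dots,Z^d$. Each $Z^i_t$ is stationary, square integrable and $\cF_{t-1}$-measurable, and
\[
  V_t(\theta)=\sum_iv_i(\theta)Z^i_t
\]
with $v:\Theta\to\R^d$ continuous. Put $s=s(\theta)=|v(\theta)|$. Then $s(\theta)=0$ exactly when $\X$ satisfies \eqref{eq:bekk} with the coefficients of $\theta$. This holds at $\theta_r$, and by the definition of $r$ it is impossible if $k\not\geq r$.

By Lemma \ref{lem:stable}(ii), the recursion \eqref{eq:fit} has the stationary solution
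\[
  G_t=\sum_{j\geq0}\Phi_j\Big(C+\sum_l\cA_l(X_{t-j-l}X_{t-j-l}')\Big)\geq aI.
\]
We have $(G_t-H_t)-\sum_l\cB_l(G_{t-l}-H_{t-l})=V_t(\theta)$. Inverting this filter gives
\begin{equation}
\label{eq:polar}
  G_t=H_t+sU_t,\qquad U_t=U_t(\theta,u)=\sum_{j\geq0}\Phi_j\Big(\sum_iu_iZ^i_{t-j}\Big),
\end{equation}
for every $(\theta,u)$ in the compact set
\[
  \Gamma=\{(\theta,u)\in\Theta\times\R^d:\ |u|=1,\ v(\theta)=s(\theta)u\}.
\]
Every $\theta\in\Theta$ occurs in such a pair. The function $U_t$ is a.s.\ continuous on $\Gamma$, and its norm is at most the square integrable variable $W_t=c\sum_{i,j}\tau^j\norm{Z^i_{t-j}}$. Moreover,
\begin{equation}
\label{eq:nonzero}
  P(U_t\neq0)>0\quad\text{at every point of }\Gamma,
\end{equation}
because $U$ is stationary and $U_t-\sum_l\cB_l(U_{t-l})=\sum_iu_iZ^i_t$ is a non-trivial combination of basis elements.

\emph{Step 2: the expansion.} The difference $H_{t,\theta}-G_t$ solves the homogeneous version of \eqref{eq:fit}, with initial values bounded on $\Theta$. By Lemma \ref{lem:stable}(ii) it is a.s.\ $O(\tau^t)$, uniformly on $\Theta$. On the convex set $\{H\geq aI\}$ the function $g(x,\cdot)$ has Lipschitz constant $c(1+|x|^2)$, and $\sum_{t\geq1}\tau^t(1+|X_t|^2)<\infty$ a.s. Hence $\ell_{n,k}(\theta)=\sum_{t=1}^ng(X_t,G_t)+O(1)$, uniformly on $\Theta$.

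For positive definite matrices $H$ and $G=H+sU$ we have the identities
\begin{align*}
  G^{-1}&=H^{-1}-sH^{-1}UH^{-1}+s^2H^{-1}UG^{-1}UH^{-1},\\
  \log\frac{\det G}{\det H}&=s\Tr(H^{-1}U)-s^2\int_0^1(1-w)\Tr\big[((H+wsU)^{-1}U)^2\big]\,dw.
\end{align*}
Put $y_t=H_t^{-1}X_t=H_t^{-1/2}\varepsilon_t$ and $\eta_t=y_ty_t'-H_t^{-1}$. The identities give
\begin{equation}
\label{eq:expand}
  2\Lambda_n(\theta)=s\sum_{t=1}^n\Tr(\eta_tU_t)-s^2\sum_{t=1}^nR_t+O(1)
\end{equation}
uniformly on $\Gamma$, where
\[
  R_t=y_t'U_tG_t^{-1}U_ty_t-\int_0^1(1-w)\Tr\big[((H_t+wsU_t)^{-1}U_t)^2\big]\,dw.
\]
Since $s(\theta_r)=0$, this proves the assertion about $\Lambda_n(\theta_r)$.

\emph{Step 3: the linear term.} We have $E(\eta_t\mid\cF_{t-1})=0$ and $\norm{\eta_t}\leq(1+|\varepsilon_t|^2)/a$. Let $Y_{t,j}$ be a fixed entry of $\eta_t$ times a fixed entry of $Z^i_{t-j}$. As $\varepsilon_t$ is independent of $\cF_{t-1}$, this array satisfies the hypotheses of Lemma \ref{lem:lil}. There are finitely many such arrays. By \eqref{eq:polar}, $\Tr(\eta_tU_t)$ is a linear combination of their terms $Y_{t,j}$, with coefficients that do not depend on $t$ and are bounded by $c\tau^j$ on $\Gamma$. Therefore, for a constant $b$, a.s.\ for large $n$,
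\[
  \sup_\Gamma\Big|\sum_{t=1}^n\Tr(\eta_tU_t)\Big|\leq b\sqrt{n\loglogn}.
\]

\emph{Step 4: the quadratic term.} The matrices inverted in $R_t$ are convex combinations of $H_t$ and $G_t$, hence at least $aI$. So $R_t$ is continuous on $\Gamma$, and $|R_t|$ is at most the integrable variable $c(1+|\varepsilon_t|^2)W_t^2$. Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $H_t^{1/2}G_t^{-1}H_t^{1/2}$. Then
\[
  E(R_t\mid\cF_{t-1})=
  \begin{cases}
    s^{-2}\sum_i(\mu_i-1-\log\mu_i),&s>0,\\[2pt]
    \frac12\Tr\big[(H_t^{-1/2}U_tH_t^{-1/2})^2\big],&s=0.
  \end{cases}
\]
The first line comes from $s^2R_t=s\Tr(\eta_tU_t)+2g(X_t,H_t)-2g(X_t,G_t)$, and the second from the definition of $R_t$. Both expressions are non-negative and vanish only when $U_t=0$. By \eqref{eq:nonzero}, $ER_t>0$ at every point of $\Gamma$.

By dominated convergence, each point of $\Gamma$ has a neighbourhood $\mathcal O$ with $E\inf_{\mathcal O}R_t>0$. Cover $\Gamma$ by finitely many of these, and let $2\kappa$ be the least of their means. The ergodic theorem, applied to each $\inf_{\mathcal O}R_t$, shows that a.s.\ for large $n$
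\[
  \inf_\Gamma\sum_{t=1}^nR_t\geq\kappa n.
\]
Inserting this bound and that of Step 3 into \eqref{eq:expand} proves \eqref{eq:main}.
\end{proof}

We can now conclude. Lemma \ref{lem:main} for the order $r$ gives
\[
  \ell_{n,r}(\thetahat_r)\geq\ell_{n,r}(\theta_r)=\sum_{t=1}^ng(X_t,H_t)+O(1),
\]
so $\delta_n(k)\leq\sup_{\Theta_k}\Lambda_n+O(1)$ for every $k\leq K$. Outside $\Theta$ we eventually have $\Lambda_n\leq-n$, and on $\Theta$ we have \eqref{eq:main}.

If $k\not\geq r$, then $s$ is bounded and bounded away from zero on the compact set $\Theta$. Hence $\limsup_n\delta_n(k)/n<0$ a.s. If $k>r$, then \eqref{eq:parabola} gives $\limsup_n\delta_n(k)/\loglogn\leq b^2/(8\kappa)$ a.s. Theorem \ref{thm:bekk} follows from Lemma \ref{lem:compare}, with $c_*\geq0$ any upper bound for these finitely many constants. \qed

\begin{thebibliography}{99}

\bibitem{akaike} H. Akaike, A new look at the statistical model identification, IEEE Trans. Automat. Control 19 (1974) 716--723.

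\bibitem{schwarz} G. Schwarz, Estimating the dimension of a model, Ann. Statist. 6 (1978) 461--464.

\bibitem{hq} E. J. Hannan, B. G. Quinn, The determination of the order of an autoregression, J. Roy. Statist. Soc. Ser. B 41 (1979) 190--195.

\bibitem{hannan} E. J. Hannan, The estimation of the order of an ARMA process, Ann. Statist. 8 (1980) 1071--1081.

\bibitem{nishii} R. Nishii, Maximum likelihood principle and model selection when the true model is unspecified, J. Multivariate Anal. 27 (1988) 392--403.

\bibitem{zhao} L. C. Zhao, C. C. Y. Dorea, C. R. Gon\c{c}alves, On determination of the order of a Markov chain, Stat. Inference Stoch. Process. 4 (2001) 273--282.

\bibitem{rd} P. A. A. Resende, C. C. Y. Dorea, Model identification using the Efficient Determination Criterion, J. Multivariate Anal. 150 (2016) 229--244. We refer to the version arXiv:1409.7441.

\bibitem{cl} F. Comte, O. Lieberman, Asymptotic theory for multivariate GARCH processes, J. Multivariate Anal. 84 (2003) 61--84.

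\bibitem{kengne1} W. Kengne, Strong consistent model selection for general causal time series, arXiv:2008.08778 (2020).

\bibitem{kengne2} W. Kengne, Some asymptotic results for time series model selection, arXiv:2201.13273 (2022).

\bibitem{stout} W. F. Stout, The Hartman--Wintner law of the iterated logarithm for martingales, Ann. Math. Statist. 41 (1970) 2158--2160.

\bibitem{gvh} E. Gassiat, R. van Handel, Consistent order estimation and minimal penalties, IEEE Trans. Inform. Theory 59 (2013) 1115--1128.

\bibitem{mendes} E. F. Mendes, Consistent order selection under non-identifiability and dependence, arXiv:2609.23220 (2026).

\bibitem{gassiat} E. Gassiat, Likelihood ratio inequalities with applications to various mixtures, Ann. Inst. H. Poincar\'e Probab. Statist. 38 (2002) 897--906.

\bibitem{dcg} D. Dacunha-Castelle, E. Gassiat, Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes, Ann. Statist. 27 (1999) 1178--1209.

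\bibitem{kreiss} J.-P. Kreiss, On adaptive estimation in stationary ARMA processes, Ann. Statist. 15 (1987) 112--133.

\bibitem{wald} A. Wald, Note on the consistency of the maximum likelihood estimate, Ann. Math. Statist. 20 (1949) 595--601.

\bibitem{dr} D. A. Darling, H. Robbins, Iterated logarithm inequalities, Proc. Natl. Acad. Sci. USA 57 (1967) 1188--1192.

\bibitem{bt} B. Bercu, A. Touati, Exponential inequalities for self-normalized martingales with applications, Ann. Appl. Probab. 18 (2008) 1848--1869.

\bibitem{ek} R. F. Engle, K. F. Kroner, Multivariate simultaneous generalized ARCH, Econometric Theory 11 (1995) 122--150.

\bibitem{bfs} F. Boussama, F. Fuchs, R. Stelzer, Stationarity and geometric ergodicity of BEKK multivariate GARCH models, Stochastic Process. Appl. 121 (2011) 2331--2360.

\end{thebibliography}

\end{document}
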